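\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ph}{\boldsymbol{\Phi}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\tail}{\operatorname{tail}}

\title{Codebooks with Nearly Optimal Robustness and the\\ Pilot--Antenna Trade-Off in Activity Detection}
\author{Claude}
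\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first part of this work constructs codebooks for covariance-based activity detection with $M$ pilot symbols and $N$ users, of which at most $S$ are active. The robustness constant of every codebook is known to decay at least exponentially in $\chi=\frac{S}{M^2}\ln\frac{N}{S}$. It is shown that this decay is attained up to powers of $\ln\ln S$ in the exponent, whenever $N$ is polynomial in $S$ and $M^2\gtrsim S(\ln\ln S)^8$. The known guarantees based on a restricted isometry property need $M^2\gtrsim S(\ln\frac{N}{S})^2$.

The second part deduces the trade-off between pilot symbols and receive antennas. With $M^2\asymp S(\ln\ln S)^9$, one fixed codebook and $S^{1+o(1)}$ antennas suffice for non-negative least squares to estimate every $S$-sparse vector of large scale fading coefficients with small relative error. Polynomially many antennas suffice for every stationary point of the relaxed likelihood. Together with a lower bound for all codebooks and estimators, this shows that for $N=S^\beta$ and $M^2\asymp S(\ln S)^a$, with $\beta>1$ and $0<a<1$, the least number of antennas is $S\exp\left((\ln S)^{1-a+o(1)}\right)$.
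\end{abstract}

\section{Introduction}
Activity detection is modeled in this work by the observations
\begin{align}\label{eq:model}
\B y_k=\B A\sqrt{\operatorname{diag}(\B x)}\,\B h_k+\B e_k\in\mathbb C^M,\qquad k=1,\dots,K,
\end{align}
one for each receive antenna. The column $\B a_n$ of the codebook $\B A\in\mathbb C^{M\times N}$ contains the pilot symbols of user $n$. The vectors $\B h_k\sim\mathcal{CN}(0,\B I)$ and $\B e_k\sim\mathcal{CN}(0,\Sig)$ are independent, and $\Sig$ is known and positive definite. The unknown vector $\B x\geq0$ of large scale fading coefficients has at most $S$ non-zero entries, which mark the active users. Set
\[
\cA(\B z):=\sum_{n=1}^Nz_n\B a_n\B a_n^H,\qquad \B X:=\cA(\B x)+\Sig,\qquad \B W:=\frac1K\sum_{k=1}^K\B y_k\B y_k^H ,
\]
so that $\E\B W=\B X$. The two standard estimators of $\B x$ are non-negative least squares,
\begin{align}\label{eq:nnls}
\min_{\B z\geq0}\norm{\cA(\B z)+\Sig-\B W}_2,
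\end{align}
and relaxed maximum likelihood,
\begin{align}\label{eq:ml}
\min_{\B z\geq0}\tr\left((\cA(\B z)+\Sig)^{-1}\B W\right)+\ln\det(\cA(\B z)+\Sig).
\end{align}
Neither imposes sparsity. Their errors are controlled by the robustness constant $\tau(\cA)$ of the codebook, and the resulting number of antennas is proportional to $\tau(\cA)^{-2}$. This work asks how large $\tau(\cA)$ can be when the pilots are short. The answer is expressed through
\[
\chi:=\frac{S}{M^2}\ln\frac NS .
\]

\subsection{Prior Work}
For random codebooks with $M^2\gtrsim S(\ln\frac{\mathrm eN}{S})^2$, a restricted isometry property and a robust guarantee for \eqref{eq:nnls} were proven in \cite{fengler}. Consistency of \eqref{eq:ml} in that regime was shown in \cite{chen}.

Zarucha, Jung and Caire \cite{source} showed that the signed kernel condition of \cite{NNLR}, which can hold with $M^2\asymp S$, already makes both estimators consistent as $K\to\infty$. They report that the robustness constant of their codebook is too small for any implementation, and they point out the need for better constructions. They also predict a trade-off from the bound
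\begin{align}\label{eq:known}
\tau(\cA)\leq2\sqrt{\tfrac23}\left(\exp\left(\tfrac{S}{4M^2}\ln\tfrac{N}{4S}\right)-1\right)^{-1}
\end{align}
for normalized operators, see \cite[Theorem~5.2]{NNLR} and \cite[Section~6]{source}. This bound forces their sufficient number of antennas to grow at least exponentially in $\chi$. It leaves open whether any codebook comes close to \eqref{eq:known}, and even whether polynomially many antennas suffice when $M^2$ is far below $S\ln\frac NS$.

The signed kernel condition is closely related to the neighborliness of polytopes \cite{DT}. Even without the rank-one structure of $\cA$, the standard robust constructions use of the order of $S\ln\frac NS$ measurements \cite{BGIKS,KJ}. The analogous relation between dimension and margin is studied for retrieval models in \cite{BBKP}.

\subsection{This Work's Contribution}
Let $\ell:=\ln\ln S$ and let $N$ be polynomial in $S$. The main result provides, for all $M^2\gtrsim S\ell^8$, a codebook with
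\[
\ln\frac1{\tau(\cA)}\lesssim\ell^5+\ell^8\chi .
\]
Thus the exponent in \eqref{eq:known} is correct up to powers of $\ln\ln S$. In particular, the factor $(\ln\frac NS)^2$ in $M^2$ can be replaced by $(\ln\ln S)^9$ at the cost of a factor $S^{o(1)}$ in the number of antennas. The guarantee is uniform: one codebook serves all sets of active users and all coefficients. Two shorter arguments turn this into matching bounds, in the same sense, on the number of antennas.

The construction has three steps. The first treats sparsity up to about $\ln S$. It builds matrices in which a vector with $t$ negative entries is already controlled by a number of leading rows proportional to $t$. The number of columns of such a matrix can be squared at almost no cost in rows. The second step places these matrices on the dyadic parts of a forest. For every vector with at most $S$ negative entries, almost all of the output then lies on one of few small sets of coordinates. The third step compresses this output into a sum of rank-one matrices. It is analyzed in the nuclear norm, which avoids the logarithmic losses of a restricted isometry argument.

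Several ingredients are borrowed. Giving a block a number of equations that depends on its load is the idea of generalized concatenated codes \cite{BZ}. Recursive splitting of the index set is used for sparse recovery in \cite{NPR}. The volume argument for the nuclear norm follows \cite{ST}. Expanders \cite{BGIKS} and the restricted isometry property of \cite{fengler} are used as tools.

\subsection{Notation}
Let $[n]:=\{1,\dots,n\}$. The entrywise $\ell_p$ norm is $\norm{\cdot}_p$, so $\norm{\cdot}_2$ is the Frobenius norm for matrices, and $\norm{\cdot}_{2\to2}$ is the spectral norm. For $\B Z\in\R^{m\times m}$, the sum of its singular values divided by $\sqrt m$ is denoted by $\norm{\B Z}_*$. With this normalization $\norm{\B Z}_*\leq\norm{\B Z}_2$. The first $d$ rows of a matrix $\Ph$ form $\Ph_{\leq d}$ and the other rows form $\Ph_{>d}$. The set of vectors in $\R^n$ with at most $t$ negative entries is $\cC^n_t$. The letter $C$ denotes positive absolute constants, which may change between occurrences, and $C_\beta$ denotes constants that depend only on $\beta$.

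\section{Main Results}
\subsection{Robust Codebooks}
The differences $\B z-\B x$ with $\B z\geq0$ and $S$-sparse $\B x\geq0$ are exactly the elements of $\cC_S^N$. The robustness constant of \cite{NNLR,source} for the Frobenius norm can therefore be written as follows.
\begin{Definition}
The robustness constant of order $S$ is
\[
\tau(\cA):=\inf_{\B v\in\cC_S^N\setminus\{0\}}\frac{\norm{\cA(\B v)}_2}{\norm{\B v}_2}.
\]
\end{Definition}
It is positive if and only if $\cA$ has the signed kernel condition of order $S$.

\begin{Theorem}\label{thm:main}
For every $\beta\geq1$ there are $C_\beta$ and $S_\beta$ with the following property. Let $S\geq S_\beta$, $\ell:=\ln\ln S$, $S\leq N\leq S^\beta$ and $M^2\geq C_\beta S\ell^8$. Then there is $\B A\in\mathbb C^{M\times N}$ with $\norm{\B a_n}_2\leq1$ for all $n$ and
\[
\tau(\cA)\geq\exp\left(-C_\beta\ell^5-C_\beta\ell^8\,\frac{S}{M^2}\ln\frac NS\right).
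\]
\end{Theorem}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}
For $M^2\geq S\ell^9$ this gives $\tau(\cA)\geq S^{-o(1)}$. The codebook is fixed, so no failure probability is attached to it.

\subsection{Application to Activity Detection}
A point $\B z\geq0$ is called stationary for \eqref{eq:ml} if the derivative of the objective at $\B z$ is non-negative in every feasible direction. Every local minimizer is stationary.
\begin{Theorem}\label{thm:est}
Let $\tau(\cA)>0$, let $\B x\geq0$ be $S$-sparse and let $p\in(0,1)$.
\begin{enumerate}
\item With probability at least $p$, every minimizer $\B z$ of \eqref{eq:nnls} obeys
\[
\norm{\B x-\B z}_2\leq\frac{\tr(\B X)}{\tau(\cA)\sqrt{(1-p)K}}.
\]
\item If $K\geq16M^2/(1-p)$, then with probability at least $p$, every stationary point $\B z$ of \eqref{eq:ml} obeys
\[
\norm{\B x-\B z}_2\leq\frac{2M\norm{\B X}_{2\to2}}{\tau(\cA)\sqrt{(1-p)K}}.
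\]
\end{enumerate}
\end{Theorem}
\begin{proof}
See Section~\ref{sec:est}.
\end{proof}
By \cite[Theorem~2.8]{source}, the second statement covers all cluster points of coordinate descent.

\begin{Remark}[Thresholding]\label{rem:thr}
Let $\norm{\B a_n}_2\leq1$, $\tr(\Sig)\leq S$ and $\epsilon\in(0,1]$, and let the non-zero entries of $\B x$ lie in $[1,2]$. Then $\tr(\B X)\leq3S$, and thresholding $\B z$ at $\frac12$ misclassifies at most $4\norm{\B x-\B z}_2^2$ users. Hence, with probability at least $p$, the estimator \eqref{eq:nnls} makes fewer than $\epsilon S$ errors if
\[
K>\frac{36\,S}{\epsilon(1-p)\tau(\cA)^2}.
\]
The choice $\epsilon=1/S$ gives exact detection. For \eqref{eq:ml}, a further factor $4M^2$ is sufficient.
\end{Remark}

\subsection{A Lower Bound for All Estimators}
The bound \eqref{eq:known} only limits a sufficient condition on $K$. An argument based on Fano's inequality shows that exponential growth in $\chi$ is also necessary.
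\begin{Theorem}\label{thm:low}
Let $S\geq128M$ and $N\geq2^{16}S$, and let $\B A$ and $\Sig$ be arbitrary. Suppose that some estimator $\B z$ obeys $\norm{\B x-\B z}_2\leq\frac14\norm{\B x}_2$ with probability at least $\frac34$ for every $\B x\in\{0,1\}^N$ with $S$ ones. Then
\[
K\geq2^{-14}S\left(\exp\left(\frac{S}{2M^2}\ln\left\lfloor\frac NS\right\rfloor-2\right)-1\right).
\]
\end{Theorem}
\begin{proof}
See Section~\ref{sec:low}.
\end{proof}
The three theorems are combined in Section~\ref{sec:antennas}.

\section{Proof of Theorem \ref{thm:main}: Robust Codebooks}\label{sec:main}
Throughout this section $S$ is sufficiently large, $s:=\lceil2\ln S\rceil$, and $r$ is an integer with
\[
\ell^5\leq r\leq\ln S .
\]
The parameter $r$ will be proportional to $M^2/(S\ell^3)$. Fixed powers of $r$, $s$ and $\ln S$ are at most $\mathrm e^{C\ell}$.

The following standard estimate is used several times. Sort the entries of $\B v$ by decreasing modulus and cut $\B v$ into consecutive pieces $\B v^0,\B v^1,\dots$ of $k$ entries each. Then
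\begin{align}\label{eq:shell}
\sum_{i\geq1}\norm{\B v^i}_2\leq\frac{\norm{\B v}_1}{\sqrt k}.
\end{align}

\subsection{Two Known Tools}
For $f:[n]\to[n']$ and $\B v\in\R^n$, let $f(\B v)\in\R^{n'}$ be obtained by summing $\B v$ over the fibers of $f$. This does not increase the number of negative entries.

\begin{Lemma}\label{lem:hash}
Let $n\geq2t$, let $b\geq2^{26}$ be an integer and $R:=\lceil24\ln(3n)/\ln b\rceil$. There are maps $f_1,\dots,f_R:[n]\to[bt]$ with
\[
\norm{\B v}_1\leq\frac6R\sum_{i=1}^R\norm{f_i(\B v)}_1\quad\text{for all }\B v\in\cC^n_t.
\]
\end{Lemma}
\begin{proof}
Draw the maps independently and uniformly, and join $a\in[n]$ to the $R$ vertices $(i,f_i(a))$. Expose the $kR$ edges of a set of $k\leq2t$ elements one at a time. Each edge hits an earlier endpoint with probability at most $2/b$. Hence at least $kR/12$ edges do so with probability at most
\[
2^{kR}(2/b)^{kR/12}\leq b^{-kR/24}\leq(3n)^{-k}.
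\]
By a union bound, there is a choice for which every set of $k\leq2t$ elements has at least $\frac{11}{12}kR$ neighbors.

Let $y:=\frac1R\sum_i\norm{f_i(\B v)}_1$. For a graph with this expansion, \cite[Theorem~13.11]{FR} gives $\norm{\B v_T}_1\leq\frac14\norm{\B v_{T^c}}_1+\frac32y$ for all $\B v$ and all $|T|\leq t$. If $T$ is the set of negative entries, then also $\norm{\B v_{T^c}}_1-\norm{\B v_T}_1=\sum_av_a\leq y$. These inequalities yield $\norm{\B v_{T^c}}_1\leq\frac{10}3y$ and $\norm{\B v_T}_1\leq\frac73y$.
\end{proof}

\begin{Lemma}\label{lem:rip}
Let $m$ be sufficiently large and $n\geq m^3$. There are unit vectors $\B b_1,\dots,\B b_n\in\mathbb C^m$ with
\[
\norm{\B v}_2\leq2\norm{\sum_{i}v_i\B b_i\B b_i^H}_2+C\frac{\ln n}{m}\norm{\B v}_1\quad\text{for all }\B v\in\R^n.
\]
\end{Lemma}
\begin{proof}
Let $\mathcal B(\B v)$ be the off-diagonal part of $\sum_iv_i\B b_i\B b_i^H$ and $k:=\lfloor m^2/(C\ln^2n)\rfloor$. The claim is trivial if $k=0$. By \cite[Theorem~2]{fengler}, independent uniform unit vectors satisfy, with positive probability, $\frac12\norm{\B v}_2\leq\norm{\mathcal B(\B v)}_2\leq2\norm{\B v}_2$ for all $k$-sparse $\B v$. For general $\B v$, the estimate \eqref{eq:shell} then gives $\norm{\B v}_2\leq2\norm{\mathcal B(\B v)}_2+5\norm{\B v}_1/\sqrt k$.
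\end{proof}

\subsection{Nested Matrices}
This subsection treats vectors with at most $s$ negative entries.
\begin{Definition}
Let $d:[s]\to\mathbb N$ be non-decreasing. A matrix $\Ph\in\R^{d(s)\times n}$ whose columns have norm at most $1$ is called $(d,\tau,\theta)$-nested if
\begin{align}\label{eq:nested}
\norm{\Ph_{\leq d(t)}\B v}_2\geq\tau\norm{\B v}_1
\quad\text{and}\quad
\norm{\Ph_{>d(t)}\B v}_2\leq\theta\norm{\Ph_{\leq d(t)}\B v}_2
\end{align}
for all $t\in[s]$ and $\B v\in\cC^n_t$.
\end{Definition}
The parameter $\theta$ can be reduced at a cost that does not depend on $\tau$.

\begin{Lemma}\label{lem:damp}
Let $\Ph$ be $(d,\tau,\theta)$-nested, let $d$ take at most $J$ values and let $\alpha\in(0,1]$. Then there is a $(d,\alpha^J\tau,\alpha\theta)$-nested matrix of the same size with the same first row.
\end{Lemma}
\begin{proof}
The values of $d$ cut the rows into at most $J$ consecutive bands. Multiply band $i$ by $\alpha^{i-1}$. If $d(t)$ ends band $i$, the first $d(t)$ rows are multiplied by at least $\alpha^{i-1}$ and the others by at most $\alpha^i$.
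\end{proof}

A single negative entry can be handled with $r+2$ rows by lifting a grid to a paraboloid.
\begin{Lemma}\label{lem:prefix}
Let $q\geq2$ be an integer, and let $\Ps\in\R^{d'(s)\times q^r}$ have columns of norm at most $1$. Suppose that $\Ps$ satisfies \eqref{eq:nested} for $2\leq t\leq s$ with parameters $d'$ and $\tau'\leq1\leq\theta'$. Then there is a $(d,\tau'/(16rq^2),\theta')$-nested matrix with $q^r$ columns, where $d(1)=r+2$ and $d(t)=r+2+d'(t)$ for $t\geq2$. All entries of its first row equal $1/\sqrt6$.
\end{Lemma}
\begin{proof}
Enumerate the grid $\frac1{q\sqrt r}\{0,\dots,q-1\}^r$ by $\B w_i$, and let $\B P$ have the columns $(1,\B w_i,\norm{\B w_i}_2^2)/\sqrt3$. If $v_i\geq0$ for all $i\neq k$, then
\[
\frac1{rq^2}\sum_{i\neq k}v_i\leq\sum_iv_i\norm{\B w_i-\B w_k}_2^2\leq\sqrt{18}\norm{\B P\B v}_2,
\qquad
|v_k|\leq\sqrt3\norm{\B P\B v}_2+\sum_{i\neq k}v_i.
\]
With $\rho:=1/(11rq^2)$ it follows that $\norm{\B P\B v}_2\geq\rho\norm{\B v}_1\geq\norm{\rho\Ps\B v}_2$. Stacking $\B P/\sqrt2$ on top of $\rho\Ps/\sqrt2$ therefore gives \eqref{eq:nested} for $t=1$. The cases $t\geq2$ are inherited from $\Ps$.
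\end{proof}

\begin{Proposition}\label{prop:nested}
There is $Q$ with $\ell^4\leq Q\leq C\ell^4$ such that the following holds. For every integer $j\geq0$ with $2^j\leq\ln S$ there is a
$\big(d_j,\mathrm e^{-Q2^j},\mathrm e^{-\ell(2^j+\ell)}\big)$-nested matrix $\Ph_j$ with $2^{r2^j}$ columns and $d_j(t)\leq Cr\ell t$. All entries of its first row equal $1/\sqrt6$.
\end{Proposition}
\begin{proof}
Set $r_0:=r+2$ and $J:=\lceil3+\ln s/\ln(1+1/\ell)\rceil\leq C\ell^2$. By induction on $j$, a $(d_j,\tau_j,1)$-nested matrix with the stated first row is constructed, where $d_j$ takes at most $J$ values and
\begin{align}\label{eq:profile}
d_j(1)=r_0,\qquad d_j(t)\leq\Delta_j(t-1)\quad\text{for }t\geq2.
\end{align}
Here $\Delta_0=Cr$ and $\Delta_{j+1}:=(1+1/\ell)^2(\Delta_j+5r_0)$. Since $j\leq2\ell$, one has $\Delta_j\leq\mathrm e^4(\Delta_0+5r_0j)\leq Cr\ell$. In particular, all numbers of rows below are at most $\mathrm e^{C\ell}$.

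\emph{The case $j=0$.} For $i=1,\dots,\lceil\log_2s\rceil$ apply Lemma~\ref{lem:hash} with $n=2^r$, $b=2^{26}$ and $t=2^i$. The matrix $\B B_i$ of $\B v\mapsto(f_1(\B v),\dots,f_R(\B v))$ has at most $Cr2^i$ rows. Stack $\B B_1,\B B_2,\dots$ and normalize the columns. Let $d'(t)\leq Crt$ count the rows up to and including $\B B_{\lceil\log_2t\rceil}$. Then \eqref{eq:nested} holds for $t\geq2$ with $\tau'=\mathrm e^{-C\ell}$ and $\theta'=1/\tau'$. Lemmas~\ref{lem:prefix} and~\ref{lem:damp} give the claim with $\tau_0\geq\mathrm e^{-C\ell^3}$.

\emph{Mixing matrices.} Suppose that the matrix for $j$ is given, with $n=2^{r2^j}$ columns and $D:=d_j(s)$ rows. For $t\geq2$ let $\langle t\rangle$ be the smallest power of $1+1/\ell$ that is at least $t-1$, and set
\[
d'(t):=\left\lceil(1+1/\ell)(\Delta_j+3r_0)\langle t\rangle\right\rceil,\qquad D':=d'(s).
\]
A pattern for $t$ consists of a set $I\subset\{0,\dots,n\}$ with $1\leq|I|\leq t+1$ and numbers $e_i\in[D]$, $i\in I$, with $\sum_ie_i\leq d'(t)/(1+1/\ell)$. Given $\B G_0,\dots,\B G_n\in\R^{D'\times D}$, the matrix of the pattern is formed by placing the upper left $d'(t)\times e_i$ corners of the $\B G_i$, $i\in I$, side by side.

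Let the $\B G_i$ have independent standard normal entries. Since $d'(t)\geq r(t+1)$, the matrix of a pattern has at least $r(t+1)/(2\ell)$ more rows than columns. For $u<1$, a given column is thus within distance $u$ of the span of the others with probability at most $u^{r(t+1)/(2\ell)}$. If this happens for no column, the smallest singular value is at least $u/\sqrt{D'}$.

There are at most $(3nD)^{t+1}$ patterns for $t$. For $u:=(12nDD')^{-2\ell/r}$, the total failure probability is therefore at most $\sum_{t\geq2}D'(4D')^{-(t+1)}<\frac14$. With probability at least $\frac34$, all entries are bounded by $C\sqrt{\ln(nDD')}\leq\mathrm e^{C\ell}$. After rescaling, one obtains matrices with $\norm{\B G_i}_{2\to2}\leq1$ such that the matrix of every pattern has smallest singular value at least
\[
\sigma:=\mathrm e^{-C\ell(2^j+\ell)}.
\]

\emph{Squaring the number of columns.} Let $\alpha:=\sigma/(4s)$ and $\tilde\tau:=\alpha^J\tau_j$. Lemma~\ref{lem:damp} gives a $(d_j,\tilde\tau,\alpha)$-nested matrix $\tilde\Ph$. Split $\B v\in\R^{n^2}$ into blocks $\B v_1,\dots,\B v_n\in\R^n$, and let $\B v_0\in\R^n$ be the vector of block sums. Define
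\[
\B z_0:=\tilde\Ph\B v_0,\qquad\B z_i:=\alpha\tilde\tau\,\tilde\Ph\B v_i\quad(i\in[n]),\qquad\Ps\B v:=\frac12\sum_{i=0}^n\B G_i\B z_i.
\]
The columns of $\Ps$ have norm at most $1$.

Let $2\leq t\leq s$ and $\B v\in\cC_t^{n^2}$. Select a non-empty set of at most $t$ positions that contains all negative entries. Let $t_i$ be the number of selected positions in block $i$, let $t_0$ be the number of blocks with $t_i\geq1$, and let $I:=\{i\geq0:t_i\geq1\}$. Then $\B v_i\in\cC^n_{t_i}$ for all $i\geq0$, $|I|\leq t+1$ and $\sum_{i\in I}(t_i-1)\leq t-1$. By \eqref{eq:profile},
\[
\sum_{i\in I}d_j(t_i)\leq\Delta_j(t-1)+r_0(t+1)\leq(\Delta_j+3r_0)(t-1).
\]
Hence $I$ and $e_i:=d_j(t_i)$ form a pattern for $t$.

Let $\eta$ be the $\ell_2$ norm of the vector made of the first $e_i$ entries of all $\B z_i$ with $i\in I$. The remaining parts of these $\B z_i$ have norms that sum to at most $\alpha\sqrt{t+1}\,\eta$. For $i\notin I$ one has $\B v_i\geq0$, so that
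\[
\sum_{i\notin I}\norm{\B z_i}_2\leq\alpha\tilde\tau\sum_{i\notin I}\norm{\B v_i}_1\leq\alpha\tilde\tau\norm{\B v_0}_1\leq\alpha\eta.
\]
Together these terms are at most $2s\alpha\eta=\sigma\eta/2$. Consequently,
\[
\norm{\Ps_{\leq d'(t)}\B v}_2\geq\frac{\sigma\eta}4,\qquad
\norm{\Ps\B v}_2\leq s\eta,\qquad
\norm{\B v}_1\leq\sum_{i\in I}\norm{\B v_i}_1\leq\frac{2s\eta}{\alpha\tilde\tau^2}.
\]
Thus $\Ps$ satisfies \eqref{eq:nested} for $t\geq2$ with $\tau'=\alpha^2\tilde\tau^2/2$ and $\theta'=1/\alpha$.

Apply Lemma~\ref{lem:prefix} with $q=2^{2^{j+1}}$ and then Lemma~\ref{lem:damp} with $\alpha$. The result is $(d_{j+1},\tau_{j+1},1)$-nested. The function $d_{j+1}$ takes at most $J$ values and satisfies \eqref{eq:profile}, and
\[
\ln\frac1{\tau_{j+1}}\leq2\ln\frac1{\tau_j}+C\ell^3(2^j+\ell).
\]
Dividing by $2^{j+1}$ and summing over at most $2\ell$ steps gives $\ln(1/\tau_j)\leq C\ell^42^j$. A last application of Lemma~\ref{lem:damp}, with the factor $\mathrm e^{-\ell(2^j+\ell)}$, changes only the constant in this bound and yields $\Ph_j$.
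\end{proof}

\subsection{Rank-One Compression}
Suppose that the coordinates of a vector $\ze$ are partitioned into groups, and let $\gamma(i)$ be the group of coordinate $i$. Denote by $\tail(\ze)$ the $\ell_2$ norm of $\ze$ after the $2m$ groups with the largest $\ell_2$ norms have been deleted.

\begin{Proposition}\label{prop:rank}
Let $m$ be sufficiently large and $E\geq1$. Let at most $m^3$ coordinates be partitioned into groups of size at most $\sqrt m$. Let $\mathcal F$ be a family of at most $\mathrm e^{Em^2}$ sets of at most $m^2/4$ coordinates each. Then there are $\B g_i,\B q_\gamma\in\R^m$ of norm at most $2$ such that $\cZ(\ze):=\sum_i\zeta_i\,\B g_i\B q_{\gamma(i)}^T$ satisfies
\begin{align}\label{eq:rank}
\norm{\cZ(\ze)}_*\leq\kappa\norm{\ze}_2
\quad\text{and}\quad
\tail(\ze)\leq\kappa\norm{\cZ(\ze)}_*+m^{-2}\norm{\ze}_2
\end{align}
for every $\ze$ supported in a member of $\mathcal F$, where $\kappa:=\mathrm e^{CE}$.
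\end{Proposition}
\begin{proof}
Draw all $\B g_i$ and $\B q_\gamma$ independently from $\mathcal N(0,\B I/m)$. Each has norm above $2$ with probability at most $\mathrm e^{-m/2}$.

\emph{Choice of the $\B q_\gamma$.} For a set $B$ of $2m$ groups let $\B Q_B:=\sum_{\gamma\in B}\B q_\gamma\B q_\gamma^T$. Its determinant is a product of $m$ independent variables $V$, where $mV$ is chi-squared with more than $m$ degrees of freedom. One has $\mathbb P[V\leq u]\leq(\mathrm eu)^{m/2}$ and hence $\E V^{-m/4}\leq2\mathrm e^{m/4}$. Markov's inequality gives $\mathbb P[\det\B Q_B\leq\mathrm e^{-5m}]\leq(2\mathrm e^{-m})^m$. There are at most $m^{6m}$ sets $B$. Thus the $\B q_\gamma$ can be fixed with norms at most $2$ and $\det\B Q_B\geq\mathrm e^{-5m}$ for all $B$.

\emph{Upper bound.} Let $\norm{\ze}_2=1$. Then $\E\norm{\cZ(\ze)}_*\leq(\E\norm{\cZ(\ze)}_2^2)^{1/2}\leq2$. Changing each $\B g_i$ by $\boldsymbol\delta_i$ changes $\norm{\cZ(\ze)}_*$ by at most $\frac2{\sqrt m}\sum_i|\zeta_i|\norm{\boldsymbol\delta_i}_2$. So this norm is a $\frac2m$-Lipschitz function of the standard normal vector $(\sqrt m\,\B g_i)_i$, and it exceeds $2+u$ with probability at most $\mathrm e^{-m^2u^2/8}$.

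Take $u^2=8(E+2)$, and for each member of $\mathcal F$ take a $\frac12$-net of the unit sphere with at most $5^{m^2/4}$ points. With probability at least $1-\mathrm e^{-m^2}$, the first inequality in \eqref{eq:rank} then holds with the constant $\kappa_1:=14\sqrt E$.

\emph{Small ball estimate.} Let $\tail(\ze)=1$, and let $\ze_\gamma$ be the part of $\ze$ in group $\gamma$. The rows of $\cZ(\ze)$ are independent and normal with covariance $\B C/m$, where $\B C:=\sum_\gamma\norm{\ze_\gamma}_2^2\B q_\gamma\B q_\gamma^T$.

Sort the groups by decreasing norm and cut them into consecutive sets $B_1,B_2,\dots$ of $2m$ groups, the last of which may be incomplete. For each complete $B_k$ let $\mu_k:=\min_{\gamma\in B_k}\norm{\ze_\gamma}_2^2$. Then $\B C\succeq\sum_k\mu_k\B Q_{B_k}$ and $2m\sum_k\mu_k\geq\tail(\ze)^2=1$. Minkowski's determinant inequality gives $(\det\B C)^{1/m}\geq\mathrm e^{-5}/(2m)$. The density of $\cZ(\ze)$ on $\R^{m\times m}$ is therefore at most $(Cm)^{m^2}$.

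The unit ball of $\norm{\cdot}_*$ has Gaussian width at most $2m$, because the expected spectral norm of a standard normal $m\times m$ matrix is at most $2\sqrt m$. By Urysohn's inequality \cite[Chapter~1]{pisier}, its volume is at most that of the Euclidean ball of the same width, hence at most $(C/m)^{m^2}$. It follows that
\begin{align}\label{eq:ball}
\mathbb P\left[\norm{\cZ(\ze)}_*\leq u\right]\leq(Cu)^{m^2}\quad\text{for all }u>0.
\end{align}

\emph{Lower bound.} By homogeneity it suffices to treat, for each $P\in\mathcal F$, the set of $\ze$ supported in $P$ with $\tail(\ze)=1$ and $\norm{\ze}_2\leq m^2$. This set is covered by at most $m^{6m}$ products of two balls. One has radius $m^2$ and dimension at most $2m^{3/2}$, the other radius $1$ and dimension at most $m^2/4$. For $\eta\leq1$ the set therefore contains an $\eta$-net of size at most
\[
m^{6m}(Cm^2/\eta)^{2m^{3/2}}(C/\eta)^{m^2/4}\leq(C/\eta)^{m^2/2}.
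\]
Let $\eta:=u/(2\kappa_1)$. By \eqref{eq:ball}, the probability that $\norm{\cZ(\ze)}_*\leq u$ at some point of some net is at most $(C\mathrm e^{2E}\kappa_1u)^{m^2/2}$. This is below $\frac12$ for $u=\mathrm e^{-CE}$. Outside this event, the upper bound extends the estimate from the nets and gives $\norm{\cZ(\ze)}_*\geq u/2$ on all these sets.
\end{proof}

\subsection{Nested Matrices on a Forest}\label{sub:forest}
Consider $Sb$ users with $1\leq b\leq\lceil S^{1/10}\rceil$, divided into $S$ groups of size $b$. Let $h\geq0$ be minimal such that $L:=2^h$ satisfies $2^{rL}\geq b$. Then
\begin{align}\label{eq:L}
L\leq1+\frac{3\ln b}{r}\leq\ln S,\qquad h\leq2\ell.
\end{align}
Label the users of each group by distinct words of length $L$ over an alphabet of size $2^r$. The prefixes of these words are the nodes of a tree, with the root at level $0$ and the users at level $L$. For $\B v\in\R^{Sb}$, let $v(u)$ be the sum of $\B v$ over the users at or below the node $u$.

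A \emph{cell} of scale $j\in\{0,\dots,h\}$ is a pair $p=(u,j)$, where the level $l<L$ of the node $u$ is a multiple of $2^j$. Its \emph{top} is $u$, and its \emph{exits} are the descendants of $u$ at level $l+2^j$. For $j\geq1$, its \emph{children} are the upper cell $(u,j-1)$ and the lower cells $(u',j-1)$, where $u'$ runs over the exits of the upper cell. A cell $(u,0)$ is given a single child $(u,-1)$ of scale $-1$, with the same top and the same exits. Let $\B v_p$ be the vector of the values $v(e)$ at the exits $e$ of $p$. For $j\geq0$ it is padded with zeros to length $2^{r2^j}$.

The \emph{type} of $p$ is $(l,j)$. Types are ordered first by increasing $l$ and then by decreasing $j$, and this order is denoted by $\prec$. With $Q$ from Proposition~\ref{prop:nested}, give $p$ the weight
\[
\omega_p:=\exp\Big(-Q2^j-2Q\sum_{(l',j')\prec(l,j)}2^{j'}\Big).
\]
The sum of $2^j$ over all types is at most $L(h+2)$. Hence, for cells $p,p'$ of scales $j,j'$,
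\begin{align}\label{eq:weights}
\omega_p\mathrm e^{-Q2^j}\geq\mathrm e^{-C\ell^5L},
\qquad
\omega_{p'}\leq\omega_p\mathrm e^{-Q2^j}\mathrm e^{-Q2^{j'}}\ \text{ if the type of $p$ precedes that of $p'$}.
\end{align}
Let $\Ph_{-1}$ be the identity. For $j=-1,\dots,h$ define the linear function
\[
\ze_j=\ze_j(\B v):=\left(\omega_p\Ph_j\B v_p\right)_{p\text{ of scale }j}.
\]
Each coordinate belongs to the group in whose tree its cell lies. Let $D\leq\mathrm e^{C\ell}$ be the largest number of rows of $\Ph_0,\dots,\Ph_h$. Then each group has at most $bLD$ coordinates per scale. A standard unit vector is mapped to a vector that is supported in the group of its user and has $\ell_1$ norm at most $L\sqrt D$.

Now let $\B v\in\cC_S^{Sb}$. Choose a set $T$ of at most $2S$ users that meets every group and contains all negative entries. The following notions depend only on $T$.
\begin{itemize}
\item A node is \emph{marked} if some user of $T$ lies at or below it. The number of marked exits of $p$ is $t(p)$. Thus $\B v_p$ has at most $t(p)$ negative entries.
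\item A cell of scale $j\geq0$ is \emph{heavy} if $t(p)>s$. The parent of a heavy cell is heavy.
\item A cell is \emph{visited} if its top is marked and it either has scale $h$ or has a heavy parent. In particular, heavy cells are visited. A visited cell that is not heavy is \emph{terminal}.
\item The \emph{head} $P_j$ is a set of coordinates of $\ze_j$. For $j\geq0$ it consists of the first $d_j(\min\{t(p),s\})$ coordinates of every visited cell $p$ of scale $j$. For $j=-1$ it consists of all coordinates of the visited cells.
\end{itemize}
Let $H_j$ be the $\ell_1$ norm of $\ze_j$ on $P_j$, and let $H:=\sum_jH_j$. The next two lemmas show that there are few possible heads and that the heads carry almost all of the output.

\begin{Lemma}\label{lem:count}
For $j\geq0$ one has $|P_j|\leq CSr\ell$, and there are at most $\mathrm e^{CSr2^j}$ possibilities for $P_j$ as $T$ varies. There are at most $\mathrm e^S$ possibilities for $P_{-1}$. It has at most $S2^r$ coordinates, of which at most $2S$ belong to marked exits.
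\end{Lemma}
\begin{proof}
Fix $j\geq0$. The sum of $t(p)-1$ over all cells of scale $j$ with marked top telescopes to $|T|-S\leq S$. So there are at most $S/s$ heavy cells of scale $j$, and they have at most $2S$ marked exits in total. There are fewer than $S^2$ cells of scale $j$, which leaves at most $S^{2S/s}\leq\mathrm e^S$ possibilities for the set of heavy ones. The case $j=0$ proves the claims about $P_{-1}$.

A heavy cell $p$ has at most $1+t(p)$ visited children. Hence every scale $j\geq0$ has at most $3S$ visited cells, and their numbers $t(p)$ sum to at most $4S$. This gives $|P_j|\leq CSr\ell$.

At scale $h$ all cells are visited. For $j<h$, the visited cells are chosen among the at most $S2^{r2^j}$ children of the heavy cells of scale $j+1$. This leaves at most $\mathrm e^S\mathrm e^{CSr2^j}$ possibilities. Their numbers $t(p)$ can be chosen in at most $2^{4S}$ ways, and these data determine $P_j$.
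\end{proof}

\begin{Lemma}\label{lem:head}
One has $\norm{\B v}_1\leq\mathrm e^{C\ell^5L}H$. For every $j\geq-1$, the $\ell_1$ norm of $\ze_j$ outside $P_j$ is at most $\delta_jH$, where $\delta_j:=\mathrm e^{-\ell2^j-\ell^2/2}$.
\end{Lemma}
\begin{proof}
Write $j(p)$ for the scale of $p$. The first inequality in \eqref{eq:nested} gives
\begin{align}\label{eq:terminal}
\sum_{p\text{ terminal}}\omega_p\mathrm e^{-Q2^{j(p)}}\norm{\B v_p}_1\leq H.
\end{align}

The following claim is needed. Every exit $e$ of a visited cell is an exit of a terminal cell, or lies below an unmarked exit of a terminal cell. This is clear if the cell is terminal or has scale $0$. For a heavy cell of larger scale, let $u'$ be the exit of the upper cell that lies above $e$. If $u'$ is marked, the lower cell with top $u'$ is visited, and induction on the scale applies to its exit $e$. If $u'$ is unmarked, induction applies to the exit $u'$ of the upper cell. This proves the claim.

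All users are exits of visited cells of scale $h$, and $\B v$ is non-negative below unmarked nodes. The claim therefore gives $\norm{\B v}_1\leq\sum_{p\text{ terminal}}\norm{\B v_p}_1$. With \eqref{eq:weights} and \eqref{eq:terminal}, the first statement follows.

Let $p'$ be an unvisited cell and consider its visited ancestor of smallest scale. If that ancestor is heavy, then $p'$ descends from, or equals, one of its lower cells with unmarked top. This top is an exit of the visited upper cell. By the claim, there is thus a terminal cell $p$ for which one of the following holds:
\begin{enumerate}
\item $p'$ is a descendant of $p$;
\item the top of $p'$ lies at or below an unmarked exit of $p$.
\end{enumerate}
In both cases the type of $p$ precedes that of $p'$, and the two types determine which case occurs.

Fix $p$ and the type of $p'$. Then the norms $\norm{\B v_{p'}}_1$ sum to at most $\norm{\B v_p}_1$. In the first case this holds because their entries are sums of disjoint sets of entries of $\B v_p$. In the second case it holds by non-negativity.

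Each scale has at most $L$ types. By \eqref{eq:weights} and \eqref{eq:terminal}, the unvisited cells therefore contribute at most $L\sqrt D\,\mathrm e^{-Q2^j}H$ to $\norm{\ze_j}_1$. By the second inequality in \eqref{eq:nested}, the visited cells contribute at most $\sqrt D\,\mathrm e^{-\ell(2^j+\ell)}H$ outside $P_j$. Since $L\sqrt D\leq\mathrm e^{C\ell}$ and $Q\geq\ell^4$, the sum is at most $\delta_jH$.
\end{proof}

\subsection{Conclusion of Theorem \ref{thm:main}}
\begin{Proposition}\label{prop:inner}
There are absolute constants $C_0,C_1\geq1$ such that the following holds. Let $r\geq C_0\ell^5$, $m:=\lceil C_1\sqrt{Sr\ell}\rceil$ and $b\leq\lceil S^{1/10}\rceil$. Then there is a codebook for $Sb$ users, with at most $C\ell m$ pilot symbols and columns of norm at most $\mathrm e^{C\ell}$, whose operator $\cA_0$ satisfies
\[
\norm{\B v}_1\leq\mathrm e^{C\ell^5L}\sqrt S\norm{\cA_0(\B v)}_2\quad\text{for all }\B v\in\cC_S^{Sb}.
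\]
\end{Proposition}
\begin{proof}
\emph{The codebook.} Set $k_0:=\lceil S/\ln S\rceil$ and $k_1:=\lceil S\sqrt\ell\rceil$. For $j\geq0$, let $\mathcal F_j$ consist of the unions of a possible head $P_j$ with at most $k_0$ arbitrary coordinates. Let $\mathcal F_{-1}$ consist of the unions of at most $k_1$ coordinates of a possible head $P_{-1}$ with at most $k_0$ arbitrary coordinates.

The arbitrary coordinates can be chosen in at most $\mathrm e^{CS}$ ways. Lemma~\ref{lem:count} thus gives $\ln|\mathcal F_j|\leq CSr2^j$ for $j\geq0$ and $\ln|\mathcal F_{-1}|\leq CSr\sqrt\ell$. For large $C_1$, all members have size at most $m^2/4$. The groups have size at most $bLD\leq\sqrt m$. Proposition~\ref{prop:rank} therefore provides maps $\cZ_j$ with constants
\[
\kappa_j\leq\mathrm e^{C2^j}\quad(j\geq0),\qquad\kappa_{-1}\leq C.
\]
The image of a standard unit vector under $\ze_j$ is supported in a single group. Hence
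\[
\cZ_j(\ze_j(\B v))=\sum_nv_n\,\boldsymbol\xi_{j,n}\B q_{j,\gamma(n)}^T
\]
for some $\boldsymbol\xi_{j,n}\in\R^m$ of norm at most $2L\sqrt D$, where $\gamma(n)$ is the group of user $n$.

The pilot of user $n$ is the concatenation of $\boldsymbol\xi_{j,n}$ and $\B q_{j,\gamma(n)}$ for $j=-1,\dots,h$, followed by the vector $\B b_n$ of Lemma~\ref{lem:rip} for $m^3$ users. Its length and norm are as claimed. Every $\cZ_j(\ze_j)$ and the matrix $\sum_nv_n\B b_n\B b_n^H$ are submatrices of $\cA_0(\B v)$. Their Frobenius norms are thus at most $y:=\norm{\cA_0(\B v)}_2$.

Let $\B v\in\cC_S^{Sb}$ and $\Pi:=L\sqrt D\sqrt{2mb}\norm{\B v}_2$. On any $2m$ groups, the $\ell_1$ norm of $\ze_j$ is at most $\Pi$.

\emph{Scales $j\geq0$.} Let $\ze'$ be the restriction of $\ze_j$ to $P_j$ and the $k_0$ other entries of largest modulus. By \eqref{eq:shell}, \eqref{eq:rank} and Lemma~\ref{lem:head},
\[
\norm{\cZ_j(\ze')}_*\leq y+\frac{\kappa_j\delta_jH}{\sqrt{k_0}}.
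\]
Since $\ze'$ has at most $m^2$ non-zero entries and $\norm{\ze'}_2\leq2H$,
\begin{align}\label{eq:Hj}
H_j\leq m\tail(\ze')+\Pi
\leq m\kappa_jy+\left(\frac{m\kappa_j^2\delta_j}{\sqrt{k_0}}+\frac2m\right)H+\Pi
\leq m\kappa_jy+\mathrm e^{-\ell}H+\Pi.
\end{align}
The last step uses $m/\sqrt{k_0}\leq\mathrm e^{C\ell}$ and $\kappa_j^2\delta_j\leq\mathrm e^{-\ell^2/2}$.

\emph{Scale $-1$.} Let $p=(u,-1)$ be visited. The entries of $\B v_p$ sum to $v(u)$, and only those at marked exits can be negative. Hence
\[
\norm{\B v_p}_1\leq|v(u)|+2\sum_{e\text{ marked exit of }p}|v(e)|.
\]
The parent $p_0=(u,0)$ is heavy, so $P_0$ contains its first coordinate $\omega_{p_0}v(u)/\sqrt6$. Let $U$ be the sum of the $2S$ largest moduli of $\ze_{-1}$ on $P_{-1}$. By \eqref{eq:weights} and Lemma~\ref{lem:count},
\[
H_{-1}\leq2U+\sqrt6\,\mathrm e^{-Q}H.
\]
Let $\ze'$ be the restriction of $\ze_{-1}$ to its $k_1$ entries of largest modulus in $P_{-1}$ and its $k_0$ entries of largest modulus outside $P_{-1}$. Applying \eqref{eq:shell} inside and outside $P_{-1}$ gives
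\[
\norm{\cZ_{-1}(\ze')}_*\leq y+\kappa_{-1}H\left(\frac1{\sqrt{k_1}}+\frac{\delta_{-1}}{\sqrt{k_0}}\right).
\]
Further, $U\leq\sqrt{2S}\tail(\ze')+\Pi$. Since $\kappa_{-1}$ is an absolute constant, \eqref{eq:rank} yields
\begin{align}\label{eq:Hm}
H_{-1}\leq C\sqrt S\,y+C\ell^{-1/4}H+2\Pi.
\end{align}

\emph{Summation.} Add \eqref{eq:Hm} and the at most $2\ell+1$ inequalities \eqref{eq:Hj}. For large $S$, the multiples of $H$ on the right sum to at most $H/2$. With Lemma~\ref{lem:head} one obtains
\[
\norm{\B v}_1\leq\mathrm e^{C_2\ell^5L}\left(\sqrt S\,y+\sqrt{mb}\norm{\B v}_2\right)
\]
for an absolute constant $C_2\geq1$ that does not depend on $C_0$. Lemma~\ref{lem:rip} gives
\[
\sqrt{mb}\norm{\B v}_2\leq2\sqrt{mb}\,y+C\sqrt{b/m}\,\ln m\norm{\B v}_1\leq\sqrt S\,y+CS^{-1/5}\ln S\norm{\B v}_1.
\]
For $C_0:=3C_2$, \eqref{eq:L} shows that $\mathrm e^{C_2\ell^5L}\leq\mathrm e^{C_2\ell^5}b\leq S^{1/10+o(1)}$. The multiple of $\norm{\B v}_1$ can thus be absorbed on the left.
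\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $b:=\min\{\lceil N/S\rceil,\lceil S^{1/10}\rceil\}$. There are $R\leq C_\beta$ maps $f_i:[N]\to[Sb]$ with $\norm{\B v}_1\leq\frac6R\sum_i\norm{f_i(\B v)}_1$ on $\cC_S^N$. Indeed, one injective map suffices if $N\leq Sb$, and Lemma~\ref{lem:hash} applies otherwise.

The pilot of user $n$ is the concatenation of the pilots of $f_1(n),\dots,f_R(n)$ from Proposition~\ref{prop:inner}, followed by the vector $\B b_n$ of Lemma~\ref{lem:rip} for $\max\{N,m^3\}$ users. Let $\B v\in\cC_S^N$. Each $f_i(\B v)$ lies in $\cC_S^{Sb}$, and each $\cA_0(f_i(\B v))$ is a submatrix of $\cA(\B v)$. Therefore
\[
\norm{\B v}_1\leq6\mathrm e^{C\ell^5L}\sqrt S\norm{\cA(\B v)}_2,
\qquad
\norm{\B v}_2\leq2\norm{\cA(\B v)}_2+C_\beta\frac{\ln S}{m}\norm{\B v}_1.
\]
The columns have norm at most $C_\beta\mathrm e^{C\ell}$. After dividing the codebook by this bound, one has $\tau(\cA)\geq\mathrm e^{-C_\beta\ell^5L}$.

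The square of the pilot length is at most $C'_\beta Sr\ell^3$ for some constant $C'_\beta$. Choose
\[
r:=\left\lfloor\min\left\{\ln S,\ \frac{M^2}{C'_\beta S\ell^3}\right\}\right\rfloor
\]
and pad the pilots with zeros to length $M$. The assumption on $M$ ensures that $r\geq C_0\ell^5$. Since $b\leq\min\{2N/S,S\}$, \eqref{eq:L} gives $L\leq C_\beta(1+\ell^3\chi)$, which is the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:est}: Application to Activity Detection}\label{sec:est}
Set $\B Z:=\cA(\B z)+\Sig$. Since $\B z-\B x\in\cC^N_S$, one has $\norm{\B x-\B z}_2\leq\norm{\B Z-\B X}_2/\tau(\cA)$. It remains to bound $\norm{\B Z-\B X}_2$.

\begin{proof}[Proof of the first statement]
The matrix $\B Z$ is the Euclidean projection of $\B W$ onto a convex set that contains $\B X$. Hence $\norm{\B Z-\B X}_2\leq\norm{\B W-\B X}_2$. The identity $\E\norm{\B y_k}_2^4=\tr(\B X)^2+\norm{\B X}_2^2$ gives
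\begin{align}\label{eq:moment}
\E\norm{\B W-\B X}_2^2=\frac{\tr(\B X)^2}{K},
\end{align}
and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the second statement]
Let $\B F:=\B X^{-1/2}\B W\B X^{-1/2}-\B I$ and $\B D:=\B X^{1/2}\B Z^{-1}\B X^{1/2}-\B I$. Apply \eqref{eq:moment} to the whitened observations. With probability at least $p$,
\[
\norm{\B F}_2\leq\frac{M}{\sqrt{(1-p)K}}\leq\frac14.
\]
Stationarity in the feasible direction $\B x-\B z$ means that
\[
0\leq\tr\left(\B Z^{-1}(\B Z-\B W)\B Z^{-1}(\B X-\B Z)\right)=-\norm{\B D}_2^2-\tr\left(\B F(\B D+\B D^2)\right).
\]
Thus $\norm{\B D}_2^2\leq\norm{\B F}_2(\norm{\B D}_2+\norm{\B D}_2^2)$, which gives $\norm{\B D}_2\leq\frac43\norm{\B F}_2\leq\frac13$. Consequently,
\[
\norm{\B Z-\B X}_2\leq\norm{\B X}_{2\to2}\norm{(\B I+\B D)^{-1}-\B I}_2\leq2\norm{\B X}_{2\to2}\norm{\B F}_2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:low}: A Lower Bound for All Estimators}\label{sec:low}
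\begin{proof}
Let $b:=\lfloor N/S\rfloor$ and fix $S$ disjoint groups of $b$ users. Activate one uniformly chosen user $n_i$ in each group, independently and with coefficient $1$. Write $T:=(n_i)_i$ and $\B Y:=(\B y_k)_k$.

Guess $n_i$ as the position of the largest entry of $\B z$ in group $i$. A wrong guess contributes at least $\frac12$ to $\norm{\B x-\B z}_2^2$. The expected fraction of wrong guesses is therefore at most $\frac18+\frac14$. Fano's inequality for each group bounds the mutual information by
\begin{align}\label{eq:fano}
I(T;\B Y)\geq S\left(\tfrac58\ln b-\ln2\right).
\end{align}

Since the pilots are arbitrary, some users are revealed in order to normalize the others. Let $J\subset[S]$ be an independent uniform set of size $\lfloor S/8\rfloor$, and set
\[
\B X_0:=\Sig+\sum_{i\in J}\B a_{n_i}\B a_{n_i}^H,\qquad\lambda_i:=\B a_{n_i}^H\B X_0^{-1}\B a_{n_i},\qquad\lambda:=\frac{128M}{S}\leq1.
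\]
A uniformly chosen $i\notin J$ is uniform in $J\cup\{i\}$ given this union. Hence
\[
\E\frac{\lambda_i}{1+\lambda_i}=\E\,\B a_{n_i}^H\left(\B X_0+\B a_{n_i}\B a_{n_i}^H\right)^{-1}\B a_{n_i}\leq\frac{M}{|J|+1}\leq\frac{8M}{S}.
\]
So $J':=\{i\notin J:\lambda_i>\lambda\}$ has expected size at most $S/8$. Let $V$ consist of $J$, $J'$ and the $n_i$ with $i\in J\cup J'$. Its entropy given $J$ is at most $S\ln2+\frac S4\ln b$. With \eqref{eq:fano} and $b\geq2^{16}$, it follows that
\begin{align}\label{eq:cond}
I(T;\B Y\mid V)\geq\tfrac14S\ln b.
\end{align}

Given $V$, the other $n_i$ are independent. Thus $\tilde{\B X}:=\B X_0^{-1/2}\B X\B X_0^{-1/2}\succeq\B I$ is a fixed matrix plus at most $S$ independent matrices of Frobenius norm at most $\lambda$. Let $\B U:=\tilde{\B X}+K^{-1/2}\B G$, where $\B G$ is an independent standard normal vector in the $M^2$-dimensional real space of Hermitian matrices. The capacity formula for the Gaussian channel gives
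\[
I(\tilde{\B X};\B U\mid V)\leq\frac{M^2}{2}\ln\left(1+\frac{KS\lambda^2}{M^2}\right)=\frac{M^2}{2}\ln\left(1+2^{14}\frac KS\right).
\]

Let $\B U'$ be the Euclidean projection of $\B U$ onto $\{\B Z:\B Z\succeq\B I\}$. The two Kullback--Leibler divergences between $\mathcal{CN}(0,\tilde{\B X})$ and $\mathcal{CN}(0,\B U')$ sum to
\[
\norm{\B U'^{-1/2}(\tilde{\B X}-\B U')\tilde{\B X}^{-1/2}}_2^2\leq\norm{\tilde{\B X}-\B U'}_2^2\leq\frac{\norm{\B G}_2^2}{K}.
\]
Using $K$ independent samples of $\mathcal{CN}(0,\B U')$ as the reference law for the whitened observations gives $I(\tilde{\B X};\B Y\mid\B U,V)\leq M^2$. Given $V$, the observations depend on $T$ only through $\tilde{\B X}$. Therefore
\[
I(T;\B Y\mid V)\leq\frac{M^2}{2}\ln\left(1+2^{14}\frac KS\right)+M^2,
\]
and comparison with \eqref{eq:cond} proves the theorem.
\end{proof}

\section{Number of Receive Antennas}\label{sec:antennas}
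Fix $\Sig$ with $\tr(\Sig)\leq S$. Let $K^*$ be the least number of antennas for which some codebook with $\norm{\B a_n}_2\leq1$ and some estimator achieve $\norm{\B x-\B z}_2\leq\frac14\norm{\B x}_2$ with probability at least $\frac34$, for every $S$-sparse $\B x\geq0$ with $\norm{\B x}_1\geq\tr(\Sig)$.

For such $\B x$ one has $\tr(\B X)\leq2\sqrt S\norm{\B x}_2$. By Theorem~\ref{thm:est}, the estimator \eqref{eq:nnls} therefore succeeds once $K\geq256S/\tau(\cA)^2$. Under the assumptions of Theorem~\ref{thm:main}, and for $\chi$ above an absolute constant, Theorem~\ref{thm:low} applies as well. This gives
\begin{align}\label{eq:trade}
\frac\chi2-C\;\leq\;\ln\frac{K^*}{S}\;\leq\;C_\beta(\ln\ln S)^8\,\chi .
\end{align}
So the trade-off predicted in \cite[Section~6]{source} holds for all estimators, and non-negative least squares attains it up to a power of $\ln\ln S$ in the exponent. For $N=S^\beta$ and $M^2\asymp S(\ln S)^a$, with $\beta>1$ and $0<a<1$, the two sides of \eqref{eq:trade} yield
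\[
K^*=S\exp\left((\ln S)^{1-a+o(1)}\right).
\]
For $M^2\asymp S(\ln\ln S)^9$ one still has $K^*=S^{1+o(1)}$. Under the assumptions of Remark~\ref{rem:thr}, $S^{2+o(1)}$ antennas then suffice for exact detection of every active set.

Two limitations remain. The codebooks are obtained by probabilistic arguments with large constants, so the result concerns scaling and is not a design for small systems. Further, the factor $(\ln\ln S)^8$ is not claimed to be necessary. In particular, this work does not decide whether $\tau(\cA)\geq N^{-O(1)}$ is possible with $M^2=O(S)$.

\end{document}
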